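\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newenvironment{claimproof}{\noindent\emph{Proof of Claim~\theclaim.}}{\hfill$\lrcorner$\medskip}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\edit}{\textsc{$T$-path-Editing}\xspace}
\newcommand{\pedit}{\textsc{Priced $T$-path-Editing}\xspace}
\newcommand{\del}{\textsc{$T$-path-Deletion}\xspace}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Smoothed Complexity of Guiding a Present-Biased Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

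\begin{document}
\maketitle

\begin{abstract}
In the model of Kleinberg and Oren (2014), a present-biased agent walks through a task graph and revises the plan at every step. The \edit problem asks for the fewest arc deletions and additions that lead the agent through prescribed tasks. Belova, Dementiev, Ignatiev and Sagunov (2026) solved it efficiently when the treewidth and the number of distinct path costs are both small, and showed that it is NP-hard at treewidth two.

We prove that the restriction on path costs disappears under slight noise. Fix a bias $\beta\in(0,1)$, and draw the $m$ arc costs independently from arbitrary distributions whose density is at most $\phi$ times the uniform one. We give an algorithm that always returns an optimal intervention and, with probability at least $1-\delta$, runs in time $(m\phi/\delta)^{\Oh(\tw)}$ times a polynomial in the input length. Without parallel arcs, the same bound holds for noise that changes only the reward and the timing of effort, so that every complete plan keeps its worst-case cost.

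More generally, on every class of task graphs closed under adding parallel arcs, the problem with edit prices given in unary has smoothed polynomial complexity if and only if it has a zero-error pseudo-polynomial algorithm. On minor-closed classes this happens exactly when treewidth is bounded, unless $\mathsf{NP}=\mathsf{ZPP}$. The algorithms rest on a stability theorem that holds for all task graphs and whose proof uses the agent's bias.
\end{abstract}

\section{Introduction}

A present-biased agent gives more weight to the next task than to later ones, and may therefore drop a plan that looked best one step earlier. \citet{KO14} described such an agent by a walk in a directed acyclic graph and asked how a designer can help by removing options. This question turned out to be NP-complete \citep{Tang17,AK19}. \citet{BDFGI24} added a principal who also wants particular tasks to be done.

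\citet{BDIS26} asked whether the simple structure of real task graphs makes the principal's problem tractable. Their algorithm runs in time $|L|^{\Oh(\tw)}m^{\Oh(1)}$, where $\tw$ is the treewidth and $L$ is the set of costs of paths ending at the goal. They also proved NP-hardness for $\tw=2$. These results suggest that small treewidth helps only when path costs take few values. We show that this is a worst-case effect, which a small amount of noise removes.

\head{Problem Setting.}
A planning model $M=(G,w,s,t,\beta,r)$ consists of a directed acyclic graph $G$, possibly with parallel arcs, non-negative integer arc costs $w$, a start $s$, a goal $t$, a bias $\beta$ and a rational reward $r$. Throughout the paper, $\beta\in(0,1)$ is a fixed rational number.

For a set $H$ of available arcs, let $d_H(v)$ be the distance from $v$ to $t$ in $H$. It is infinite if there is no such path. The \emph{perceived cost} of an arc $e=(u,v)$ is
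\[
\zeta_H(e)=w(e)+\beta\, d_H(v).
\]
At a vertex $u\ne t$, the agent selects an outgoing arc of least perceived cost, breaking ties by a given order on the arcs. The agent traverses this arc if its perceived cost is at most $\beta r$, and abandons the project otherwise.

\begin{center}
\fbox{\parbox{0.94\textwidth}{\pedit\\[2pt]
\textbf{Input:} A model $M$, a set $A$ of additional arcs with costs such that $U=G+A$ is acyclic, a set $T\subseteq E(G)$, and prices $c\colon E(U)\to\mathbb{N}_0$ written in unary.\\
\textbf{Task:} Find $H\subseteq E(U)$ in which the agent follows an $s$--$t$ path containing $T$, minimizing the total price of the edit set $H\triangle E(G)$, or report that there is no such $H$.}}
\end{center}

Unit prices give \edit, and unit prices with $A=\emptyset$ give \del. Zero prices with $A=T=\emptyset$ give the motivating subgraph problem of Kleinberg and Oren. Taking $T$ to be a whole path instead gives the problem of \citet{OS19}.

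We assume that $U$ has $m\ge 2$ arcs and that every vertex lies on an $s$--$t$ path of $U$. We fix a topological order, which then begins with $s$ and ends with $t$. We write $\tw$ for the treewidth of the undirected graph underlying $U$ and put $\kappa=m+\sum_e c(e)$. For unit prices, $\kappa=2m$.

\head{Model Example.}
Let $\beta=1/2$ and $r=28+\varepsilon$ for a small $\varepsilon>0$. The principal wants the agent to follow the path $suvt$, whose arcs cost $10$, $0$ and $12$. An arc of cost $4$ leads from $u$ to a side project whose length $z$ the principal controls by deletions. The agent leaves $s$ only if the side project looks attractive, which means $z\le 4+\varepsilon$. The agent strictly prefers $v$ at $u$ only if $z>4$. So the principal has to hit a narrow window, and this can encode \textsc{Subset Sum}. The reductions of \citet{FS20} and \citet{BDIS26} use this mechanism.

Noise in the costs is likely to close this window or to open it wide. In a general graph, however, every vertex of the agent's path imposes constraints, the constraints share their costs, and the principal chooses among exponentially many systems of them. We have to show that the optimum does not depend on any narrow window.

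\head{Smoothed complexity.}
Following \citet{ST04}, we let an adversary choose an instance up to a limited amount of randomness. All costs lie in $\{0,\ldots,W-1\}$, where $W$ is given in binary. The parameter $\phi\in[1,W]$ measures the power of the adversary.
\begin{itemize}
\item \emph{Independent noise.} The adversary fixes everything except the costs. For each arc it chooses a distribution in which every value has probability at most $\phi/W$, and the costs are drawn independently. This is the model of \citet{BV06}, in the discrete form of \citet{BM15}.
\item \emph{Timing noise.} Here $U$ has no parallel arcs. The adversary fixes a whole instance, with costs $w_0$ and reward $r_0$. The numbers $\rho$ and $\vartheta(v)$, for $v\ne s,t$, are independent and uniform in $\{0,\ldots,\lceil W/\phi\rceil-1\}$, and $\vartheta(s)=\vartheta(t)=0$. We put $r=r_0+\rho$ and $w(u,v)=w_0(u,v)+\vartheta(u)-\vartheta(v)$. The adversary must ensure that the costs always stay in range. Every $s$--$t$ path keeps exactly the cost that the adversary gave it.
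\end{itemize}
Let $N$ be the maximum input length under the chosen distribution. A problem has \emph{smoothed polynomial complexity} if it has an always-correct, possibly randomized, algorithm that under independent noise stops within $(N\phi/\delta)^{\Oh(1)}$ steps with probability at least $1-\delta$, for every $\delta\in(0,1)$. This is the notion of Beier and V\"ocking, and it does not bound the expected time. A \emph{zero-error pseudo-polynomial} algorithm is always correct and takes expected time $(NW)^{\Oh(1)}$ on every input.

\head{Our Contribution.}
Our first result removes the parameter $|L|$.

\begin{theorem}\label{thm:tw}
There is a deterministic algorithm that solves every instance of \pedit exactly. Under independent noise or timing noise, for every $\delta\in(0,1)$, it runs in time $(\kappa\phi/\delta)^{\Oh(\tw)}\cdot N^{\Oh(1)}$ with probability at least $1-\delta$.
\end{theorem}

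The algorithm knows neither $\phi$ nor the distribution. Note that noise does not make $L$ small. On a chain of $q$ diamonds with uniform costs and $W=8^q$, all $2^q$ plans have distinct costs with probability at least $1-2^{-q}$.

Our second result needs no structural parameter. It shows that smoothing removes all hardness that is due to large numbers.

\begin{theorem}\label{thm:equiv}
Let $\mathcal{C}$ be any class of task graphs closed under adding parallel copies of arcs. On instances with $G+A\in\mathcal{C}$, \pedit has smoothed polynomial complexity if and only if it has a zero-error pseudo-polynomial algorithm. The same equivalence holds for \del. It holds for \edit if $\mathcal{C}$ is also closed under subdividing arcs.
\end{theorem}

Two further results complete the picture.
\begin{itemize}
\item On every task graph, with high probability, the optimum is unchanged if all the agent's comparisons are tightened or relaxed by an inverse-polynomial fraction of $W$, provided this amount is at least one cost unit (Corollary~\ref{cor:opt}).
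\item On minor-closed classes, bounded treewidth is exactly the condition for smoothed polynomial complexity, unless $\mathsf{NP}=\mathsf{ZPP}$. Under the Exponential Time Hypothesis (ETH), the exponent in Theorem~\ref{thm:tw} is optimal up to a factor $\log\tw$ (Section~\ref{sec:hard}).
\end{itemize}

The usual arguments of smoothed analysis vary one cost and show that the solutions respond monotonically. Time inconsistency breaks this. If we make an arc of the desired path cheaper, a detour that later uses this arc can become more attractive and lead the agent away at an earlier vertex. We use the following fact instead. When a biased agent is nearly indifferent between two arcs of quite different costs, \emph{the cheaper arc lies on no shortest path to $t$}. Its cost can then be moved without affecting the decision at any other vertex.

\head{Related Work.}
The closest algorithms are that of \citet{BDIS26} and the pseudo-polynomial algorithm of \citet{FS20} for motivating subgraphs with few branching vertices. \citet{BDFGI24} showed that \del is W[1]-hard parameterized by pathwidth. We know of no earlier smoothed analysis of these problems.

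Theorem~\ref{thm:equiv} is modelled on the theorem of \citet{BV06} for binary programs, and the scheme of refining a rounding until the answer is certified is theirs. Their theorem concerns linear expressions with independently perturbed coefficients. It does not apply here, because the agent's constraints are differences of shortest-path distances and all depend on the same costs. Other borrowed tools are credited where we use them.

\section{Stability of Optimal Interventions}

In this section, the task graph is arbitrary. A \emph{design} is a pair $(H,P)$, where $H\subseteq E(U)$ and $P$ is an $s$--$t$ path in $H$ that contains $T$. Its price is the price of $H\triangle E(G)$. Each arc $e\in P$ gives the design the following constraints:
\begin{itemize}
\item the \emph{reward constraint} $(e)$, with slack $\beta r-\zeta_H(e)$;
\item for each other arc $f\in H$ with the same tail, the \emph{choice constraint} $(e,f)$, with slack $\zeta_H(f)-\zeta_H(e)$.
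\end{itemize}
The \emph{margin} of a design is its least slack. A design is \emph{valid} if the agent follows $P$ in $H$. A design of positive margin is valid, and a valid design has non-negative margin.

Let $\OPT$ be the least price of a valid design, and let $\OPT_\gamma$ be the least price of a design of margin at least $\gamma$. These values are $+\infty$ if there is no such design. For $\gamma>0$ we have
\[
\OPT_{-\gamma}\le\OPT\le\OPT_\gamma .
\]
A family $\cF$ of designs is \emph{$\gamma$-critical} if it contains a design of margin at least $-\gamma$ but none of margin at least $\gamma$. We show that any family fixed in advance is unlikely to be critical, however large it is.

\begin{observation}\label{obs:gap}
Let $g$ be an arc, $a\ge1$ and $0<b\le W$. Let $\mathcal{B}$ be a set of cost vectors with no two members that agree outside $g$ and differ at $g$ by an amount in $[a,b]$. Under independent noise, $\Pr[w\in\mathcal{B}]\le 4\phi a/b$.
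\end{observation}
\begin{proof}
Fix the other costs. Cover the range of $w(g)$ by $\lceil W/b\rceil\le 2W/b$ half-open intervals of length $b$. Within one interval, the values that put $w$ in $\mathcal{B}$ differ by less than $a$, so there are at most $\lceil a\rceil\le2a$ of them. Each has probability at most $\phi/W$.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $\cF$ be a fixed family of designs and let $\gamma\ge1$. Under independent noise,
\[
\Pr[\cF\text{ is $\gamma$-critical}]\le\frac{50\,m^3\phi}{1-\beta}\Big(\frac{\gamma}{W}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
Put
\[
\lambda=(\gamma/W)^{1/3},\qquad \Delta=\lambda^2W,\qquad \Gamma=(m+1)\Delta,\qquad b=(1-\beta)\lambda W/2 .
\]
We may assume $(m+1)\lambda\le(1-\beta)/2$, since otherwise the claimed bound exceeds $1$. Then $1\le\gamma\le\Delta\le\Gamma\le b\le W$.

We assign a \emph{demand} to every possible constraint $(e)$ and $(e,f)$. A design meets the demands if each of its constraints has slack at least its demand. Initially, the reward demands are $-\gamma$ and the choice demands are $-\Gamma$. We change them in steps until all are at least $\gamma$. A step \emph{fails} for a cost vector $w$ if some design in $\cF$ meets the demands before the step and none meets them after it. If $\cF$ is $\gamma$-critical, then some step fails.

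\head{Raising the choice demands.}
For each of the at most $m(m-1)$ ordered pairs $(e,f)$ of distinct arcs with a common tail, one step raises the demand of $(e,f)$ from $-\Gamma$ to $\Gamma$.

\begin{claim}
Each such step fails with probability at most $3\phi\lambda+32(m+1)\phi\lambda/(1-\beta)$.
\end{claim}
\begin{claimproof}
Suppose the step fails for $w$, and let $(H,P)\in\cF$ meet the old demands. This design has the constraint $(e,f)$, with slack in $[-\Gamma,\Gamma)$. For an arc $g$ with head $v$, write $\ell(g)=w(g)+d_H(v)$. Put $x=w(f)-w(e)$. Then
\begin{equation}\label{eq:tie}
\zeta_H(f)-\zeta_H(e)=(1-\beta)x+\beta\big(\ell(f)-\ell(e)\big).
\end{equation}
We split the failing vectors into three sets according to $x$.

The vectors with $|x|\le\lambda W$ have total probability at most $(2\lambda W+1)\phi/W\le3\phi\lambda$.

Suppose $x>\lambda W$. By \eqref{eq:tie}, $\beta(\ell(e)-\ell(f))\ge2b-\Gamma\ge b$, so $\ell(e)\ge\ell(f)+b$. Lower $w(e)$ by any $\tau\in[2\Gamma,b]$. Since $U$ is acyclic, the distances from the heads of $e$ and $f$ do not change. We still have $\ell(e)\ge\ell(f)$, so no distance $d_H(v)$ changes. Hence the slacks of the constraints of $e$ grow by $\tau$, and all other slacks stay the same. The design now meets the new demands, so the step does not fail for the modified vector. By Observation~\ref{obs:gap} with $g=e$, the failing vectors with $x>\lambda W$ have probability at most $8\phi\Gamma/b=16(m+1)\phi\lambda/(1-\beta)$.

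Suppose $x<-\lambda W$. Now \eqref{eq:tie} gives $\ell(f)>\ell(e)$. Raising $w(f)$ by $\tau\in[2\Gamma,b]$ changes no distance. It raises the slack of $(e,f)$ by $\tau$ and leaves the other slacks unchanged. Observation~\ref{obs:gap} with $g=f$ gives the same bound as in the previous case.
\end{claimproof}

\head{Raising the reward demands.}
For each of the $m$ arcs $e$, one step raises the demand of $(e)$ from $-\gamma$ to $\gamma$ and lowers every choice demand by $\Delta$. After these steps the choice demands equal $\Gamma-m\Delta=\Delta\ge\gamma$, as required.

\begin{claim}
Each such step fails with probability at most $8\phi\lambda$.
\end{claim}
\begin{claimproof}
Let a design meet the old demands, and lower $w(e)$ by $\tau\in[2\gamma,\Delta]$. Every finite perceived cost drops by an amount in $[0,\tau]$. So choice slacks drop by at most $\Delta$ and reward slacks do not drop. If the design has the constraint $(e)$, its slack grows by $\tau$. The design therefore meets the new demands. By Observation~\ref{obs:gap}, the failure probability is at most $8\phi\gamma/\Delta=8\phi\lambda$.
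\end{claimproof}

The sum over all steps is at most $(32m^3+3m^2+8m)\phi\lambda/(1-\beta)$, which proves the theorem.
\end{proof}

Timing noise does not allow us to vary a single cost. We use vertex potentials, a classical tool for shortest paths \citep{J77}. A potential does not affect the choices of an unbiased agent, but it does affect those of a biased one. As $U$ is acyclic, slacks are well defined for arbitrary real costs.

\begin{observation}\label{obs:pot}
Let $\theta\colon V(U)\to\mathbb{R}$ satisfy $\theta(t)=0$, and add $\theta(u)-\theta(v)$ to the cost of every arc $(u,v)$. Then the perceived cost of $(u,v)$ changes by $\theta(u)-(1-\beta)\theta(v)$. In particular, if $e=(u,v)$ and $f=(u,x)$, then the slack of $(e,f)$ changes by $(1-\beta)(\theta(v)-\theta(x))$.
\end{observation}
\begin{proof}
The cost of every $v$--$t$ path changes by $\theta(v)$, and hence so does $d_H(v)$.
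\end{proof}

\begin{theorem}\label{thm:timing}
Let $\cF$ be a fixed family of designs and let $\gamma\ge1$. Under timing noise,
\[
\Pr[\cF\text{ is $\gamma$-critical}]\le\frac{6\,m^2\phi}{\beta(1-\beta)}\cdot\frac{\gamma}{W}.
\]
\end{theorem}
\begin{proof}
Start with all demands equal to $-\gamma$. For each arc $e=(u,v)$, one step raises the demands of $(e)$ and of all $(e,f)$ to $\gamma$. Let $\cE$ be the set of integer vectors $(\vartheta,\rho)$ for which some design $(H,P)\in\cF$ \emph{with $e\in P$} meets the old demands. Define $\cE'\subseteq\cE$ in the same way for the new demands. Designs with $e\notin P$ are not affected by the step, so it can fail only on $\cE\setminus\cE'$.

Let $S$ consist of $v$, $u$ and all vertices before $u$ in the topological order. Put $a=\lceil2\gamma/(1-\beta)\rceil$ and $a'=\lceil(2a+2\gamma)/\beta\rceil$. Define $\theta(s)=0$ and $\theta(x)=a(\mathbf{1}_S(x)-\mathbf{1}_S(t))$ for $x\ne s$. We claim that $\cE+(\theta,a')\subseteq\cE'$.

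Take a design with $e\in P$ and apply Observation~\ref{obs:pot}, noting that $s$ is not the head of any arc.
\begin{itemize}
\item An arc of $P$ before $e$ has its head in $S$, so its choice slacks do not drop.
\item An arc of $P$ after $e$ and all its competitors have heads outside $S$, so its choice slacks do not change.
\item The head of $e$ is in $S$. The heads of its competitors are not, because there are no parallel arcs. So its choice slacks grow by $(1-\beta)a\ge2\gamma$.
\end{itemize}
Every perceived cost grows by at most $2a$, so every reward slack grows by at least $\beta a'-2a\ge2\gamma$. This proves the claim.

Shifting a uniform distribution on $J$ consecutive integers by an integer $j$ changes it by at most $|j|/J$ in total variation. The vector $\vartheta$ has at most $m-1$ random coordinates. Therefore
\[
\Pr[\cE\setminus\cE']\le\Pr[\cE]-\Pr[\cE+(\theta,a')]\le\big((m-1)a+a'\big)\frac{\phi}{W}\le\frac{6m\gamma\phi}{\beta(1-\beta)W}.
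\]
Here we used $a\le3\gamma/(1-\beta)$, $a'\le9\gamma/(\beta(1-\beta))$ and $m\ge 2$. It remains to sum over the $m$ steps.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $C=50/(\beta(1-\beta))$ and $\gamma\ge1$. Under either kind of noise,
\[
\Pr[\OPT_{-\gamma}\ne\OPT_\gamma]\le C\kappa^4\phi\,(\gamma/W)^{1/3}.
\]
\end{corollary}
\begin{proof}
The bound is trivial for $\gamma>W$. If the two values differ, then for some $k\in\{0,\ldots,\kappa-1\}$ the family of designs of price at most $k$ is $\gamma$-critical. Apply Theorem~\ref{thm:stable} or Theorem~\ref{thm:timing} to these $\kappa$ families, and use $m\le\kappa$.
\end{proof}

When the two values agree and are finite, some optimal intervention has margin at least $\gamma$. It works for every tie-breaking rule. It also keeps working if each cost has been misjudged by less than $\gamma/(2m)$.

\section{Smoothed Polynomial Algorithm on Bounded Treewidth Graphs}

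We need a pseudo-polynomial subroutine that handles margins and prices. It is a variant of the dynamic program of \citet{BDIS26}, and we prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:dp}
Suppose all costs are multiples of an integer $\eta\in[1,W]$. In time $(mW/\eta)^{\Oh(\tw)}N^{\Oh(1)}$ one can find a cheapest valid design, or report that none exists. The same holds for a cheapest design of margin at least a given integer $\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
The algorithm lets $\eta$ run through the powers of two in $[2,W]$ in decreasing order. One round is as follows.
\begin{enumerate}
\item Round the costs down to $\tilde w(e)=\eta\lfloor w(e)/\eta\rfloor$.
\item By Lemma~\ref{lem:dp}, compute the least prices $k^-$ and $k^+$ of designs whose margin under $\tilde w$ is at least $-2m\eta$ and at least $2m\eta$, respectively.
\item If $k^-=k^+<\infty$, output the design found for $k^+$ and stop. If $k^-=k^+=\infty$, report that there is no solution and stop.
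\end{enumerate}
If no round stops, the algorithm applies Lemma~\ref{lem:dp} to the true costs with $\eta=1$.

\head{Correctness.}
Rounding lowers each finite perceived cost by an amount in $[0,m\eta]$, so it changes each margin by at most $m\eta$. Hence
\begin{equation}\label{eq:sandwich}
\OPT_{-3m\eta}\le k^-\le\OPT\le k^+\le\OPT_{3m\eta}.
\end{equation}
The design found for $k^+$ has positive margin under $w$ and is thus valid. If $k^-=k^+$, the answer is correct by \eqref{eq:sandwich}.

\head{Running time analysis.}
Put $Z=(C\kappa^4\phi/\delta)^3$ and $\gamma=W/Z$. If $\gamma<6m$, then $W/\eta\le6mZ$ in every call of Lemma~\ref{lem:dp}.

Otherwise let $\eta\ge2$ be the largest power of two with $3m\eta\le\gamma$. Then $W/\eta\le6mZ$. By Corollary~\ref{cor:opt}, we have $\OPT_{-\gamma}=\OPT_\gamma$ with probability at least $1-\delta$. In that event \eqref{eq:sandwich} shows that the algorithm stops in round $\eta$ or earlier.

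In both cases there are $\Oh(\log W)$ calls, each taking time $(6m^2Z)^{\Oh(\tw)}N^{\Oh(1)}$.
\end{proof}

\section{Arbitrary Classes of Task Graphs}

A general pseudo-polynomial algorithm need not handle margins, so it gives us neither $k^-$ nor $k^+$. We replace $k^-$ by an ordinary instance in which parallel arcs let the principal adjust the costs slightly. We replace $k^+$ by a direct check of the solution returned. To make this check succeed, we make the optimum unique.

\begin{proposition}[Isolation lemma, \citealp{MVV87}]\label{prop:iso}
Let $\mathcal{X}$ be a non-empty family of subsets of an $m$-element set. Give the elements independent uniform weights from $\{1,\ldots,R\}$. With probability at least $1-m/R$, exactly one member of $\mathcal{X}$ has minimum weight.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Every fixed instance is an admissible distribution with $\phi=W$. A smoothed polynomial algorithm therefore stops on it within $(NW)^{\Oh(1)}$ steps with probability at least $1/2$. Restarting it after that many steps gives a zero-error pseudo-polynomial algorithm. This applies to all three problems.

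For the converse, suppose that \pedit has a zero-error pseudo-polynomial algorithm on $\mathcal{C}$. We call it the solver. Put
\[
a=\lceil(2m+1)/(1-\beta)\rceil,\qquad K=a(m+1)+2 .
\]
Our algorithm has rounds $R=2,4,8,\ldots$, with $\eta=W/R^{15}$ and $\gamma=2mK\eta$. If $\eta<1$, it runs the solver on the true instance and stops. If some cost is smaller than $K\eta$, it skips the round. Otherwise it draws independent uniform $\xi(e)\in\{1,\ldots,R\}$ and uses the prices
\[
c'(e)=(mR+1)c(e)+\xi(e).
\]
An edit set that is optimal for $c'$ is optimal for $c$. Within a round, prices and optimal values refer to $c'$.

\head{Costs that favour a path.}
Let $h(v)\le m$ be the number of vertices after $v$ in the topological order. For an $s$--$t$ path $P\supseteq T$, put $\theta_P(v)=a\,h(v)$ if $v$ is on $P$, and $\theta_P(v)=-a$ otherwise. For an arc $e=(u,v)$ define
\[
w_P(e)=\lfloor w(e)/\eta\rfloor-\mathbf{1}_P(e)+\theta_P(u)-\theta_P(v).
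\]
This is an integer within $K$ of $w(e)/\eta$. For $e\in T$ it equals $\lfloor w(e)/\eta\rfloor-1+a(h(u)-h(v))$, which does not depend on $P$.

\head{The relaxed instance.}
The instance $I_R$ has reward $\hat r=r/\eta+mK/\beta$. Each arc of $T$ stays a single prescribed arc, with the cost just computed and the price $c'(e)$. Every other arc $e$ becomes a \emph{bundle} of parallel arcs, one for each integer cost within $K$ of $w(e)/\eta$. All costs are non-negative because the round was not skipped.

If $e\in A$, all arcs of its bundle are additional arcs of price $c'(e)$. If $e\in E(G)$, all of them are initially present, the one of highest cost has price $c'(e)$, and the others have price $0$. The graph of $I_R$ belongs to $\mathcal{C}$. We regard arcs of $T$ as bundles of size one. The \emph{projection} of a solution of $I_R$ is the set of arcs of $U$ whose bundles it meets.

\begin{claim}\label{cl:relax}
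The optimum of $I_R$ is at most $\OPT$.
\end{claim}
\begin{claimproof}
Let $(H,P)$ be a valid design. From the bundle of each $e\in H$, take the arc of cost $w_P(e)$. If $e\in E(G)$, also keep the arc of highest cost. This arc set has the same price as $H$. The extra arcs change no distance, and each is perceived as worse than its cheaper copy whenever it leads to $t$. So it suffices to examine $(H,P)$ under the costs $w_P$ and the reward $\hat r$.

Under the costs $w/\eta$ and the reward $r/\eta$, all slacks are non-negative. Passing to $w_P$ raises perceived costs by at most $mK$, so the reward constraints hold for $\hat r$.

Consider a choice constraint $(e,f)$ with $e=(u,v)$ and $f=(u,x)$. If $x=v$, then $w(f)\ge w(e)$, and so $w_P(f)\ge w_P(e)+1$. If $x\ne v$, then $x$ is either off $P$ or later on $P$ than $v$. In both cases $\theta_P(v)-\theta_P(x)\ge a$. The first two terms of $w_P$ lower each cost by an amount in $[0,2]$, which lowers the slack by at most $2m$. By Observation~\ref{obs:pot}, the potential raises the slack by at least $(1-\beta)a>2m$. Thus all choice slacks are positive, and the agent follows $P$.
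\end{claimproof}

\begin{claim}\label{cl:project}
Let $H$ be the projection of a solution $H'$ of $I_R$. The price of $H$ is at most that of $H'$, and some design $(H,P)$ has margin at least $-\gamma$ in the true instance.
\end{claim}
\begin{claimproof}
Emptying the bundle of $e\in E(G)$, or adding any arc from the bundle of $e\in A$, has price at least $c'(e)$. This gives the first statement.

Give each $e\in H$ the least cost of an arc of $H'$ in its bundle. The agent in $H'$ uses only these least-cost arcs. So the agent's path projects to a path $P\supseteq T$ such that $(H,P)$ has non-negative margin under these costs and the reward $\hat r$. Returning to $w/\eta$ and $r/\eta$ changes each finite perceived cost by at most $mK$ and lowers the discounted reward by $mK$. The margin is then at least $-2mK$. Multiplying by $\eta$ gives the claim.
\end{claimproof}

\head{Inner step and correctness.}
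The algorithm runs the solver on $I_R$. If $I_R$ has no solution, the algorithm reports that there is none. Otherwise it simulates the agent on the projection $H$ of the returned solution, with the true costs and reward. If the agent reaches $t$ through all arcs of $T$, it outputs $H$. If not, it goes to the next round. By the two claims, the price of $H$ is at most $\OPT$, so every answer is correct.

\head{The probability of stopping.}
Suppose $\eta\ge1$, and consider three events:
\begin{enumerate}[label=(\roman*)]
\item the round is not skipped;
\item among the edit sets of designs of margin at least $-\gamma$, at most one has the least price;
\item $\OPT_{-\gamma}=\OPT_\gamma$.
\end{enumerate}
If all three hold, the round stops. Indeed, if the common value in (iii) is infinite, then $I_R$ has no solution by Claim~\ref{cl:project}. If it is finite, then $I_R$ has a solution by Claim~\ref{cl:relax}, and the price of $H$ lies between $\OPT_{-\gamma}$ and $\OPT\le\OPT_\gamma$. By (ii), $H$ is then the arc set of a cheapest design of margin at least $\gamma$. That design is valid, so the simulation succeeds.

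Event (i) fails with probability at most $m(K\eta+1)\phi/W\le2mK\phi/R^{15}$. For (ii), fix the costs and apply Proposition~\ref{prop:iso} to those edit sets in question that have the least $c$-price. The failure probability is at most $m/R$. For (iii), fix $\xi$, which is independent of the costs. Since $m+\sum_e c'(e)\le2mR\kappa$, Corollary~\ref{cor:opt} bounds the failure probability by
\[
C(2mR\kappa)^4\phi\,(2mK)^{1/3}R^{-5}.
\]
Hence the algorithm continues past round $R$ with probability at most $\kappa^{\Oh(1)}\phi/R$. This is at most $\delta/2$ for some $R^*\le\kappa^{\Oh(1)}\phi/\delta$.

The instance solved in round $R$ has length $(NR)^{\Oh(1)}$ and costs at most $R^{15}+K$. The rounds up to $R^*$ therefore take expected time $(NR^*)^{\Oh(1)}$. By Markov's inequality, they exceed this by a factor $2/\delta$ with probability at most $\delta/2$. This proves smoothed polynomial complexity.

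\head{Unit prices.}
It remains to solve $I_R$ with a solver for unit prices. Let $Q$ be one more than the number of arcs of $I_R$. Replace each initially present arc outside $T$ of price $p>0$ by $pQ$ equal copies that are consecutive in the tie-breaking order. Replace each additional arc, whose price $p$ is positive, by a path of $pQ$ additional arcs. The first arc of this path inherits the cost and the place in the order, and the others cost $0$.

Regard an old arc as present if one of its copies, or its whole path, is present. The agent behaves as before, since perceived costs do not increase along such a path. Editing an arc of price $p>0$ now takes $pQ$ edits, and all arcs of price $0$ together take fewer than $Q$. So a solution with the fewest edits gives an optimal solution of $I_R$. If $A=\emptyset$, no subdivision is needed and the new instance is one of \del.
\end{proof}

\section{Hardness of \edit under Noise}\label{sec:hard}

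We now show that treewidth is the right parameter in Theorem~\ref{thm:tw}. In \textsc{Unary Bin Packing}, items with sizes given in unary must be packed into a given number of bins of equal capacity. The problem is NP-hard, and the following bound is known.

\begin{proposition}[\citealp{JKMS13}]\label{prop:bins}
Under ETH, \textsc{Unary Bin Packing} with $k$ bins and input length $n$ cannot be solved in time $f(k)\,n^{o(k/\log k)}$ for any computable $f$.
\end{proposition}

\begin{theorem}\label{thm:hard}
Consider \del under independent noise on planar task graphs without parallel arcs.
\begin{itemize}
\item It does not have smoothed polynomial complexity unless $\mathsf{NP}=\mathsf{ZPP}$.
\item Under ETH, no deterministic exact algorithm for it stops with probability at least $1/2$ within $f(\tw)\,(N\phi)^{o(\tw/\log\tw)}$ steps, for any computable $f$.
\end{itemize}
\end{theorem}
\begin{proof}
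Take items $x_1,\ldots,x_q$ and bins $0,\ldots,k$ of capacity $B$, where $k\ge1$. By adding unit items, we may assume that the total size is $S=(k+1)B$. By scaling, we may assume that $B$ and all sizes are positive multiples of $Q=\lceil k/\beta\rceil+2$.

\head{The grid.}
Create vertices $a_{j,i}$ for $0\le j\le q$, $1\le i\le k$, and $b_{j,i}$ for $1\le j\le q$, $0\le i\le k$. For $1\le j\le q$ and $1\le i\le k$, add arcs from $a_{j-1,i}$ to $b_{j,i-1}$ and $b_{j,i}$, and from these two vertices to $a_{j,i}$. The arc $(a_{j-1,i},b_{j,i})$ costs $x_j$, and the others cost $0$.

Any $k$ vertex-disjoint paths across the grid use all vertices $a_{j,i}$ and miss exactly one vertex $b_{j,\iota_j}$ for each $j$. The indices $\iota_j$ can be arbitrary, and they determine the paths. The $i$-th path goes from $a_{j-1,i}$ to $a_{j,i}$ through $b_{j,i-1}$ if $i\le\iota_j$, and through $b_{j,i}$ otherwise. Put item $j$ into bin $\iota_j$. Then the cost of the $i$-th path is the total load of bins $0,\ldots,i-1$. So a packing exists if and only if there are disjoint paths from $a_{0,i}$ to $a_{q,i}$ of cost $iB$, for $1\le i\le k$.

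\head{The task graph.}
We enforce disjointness by graded exit costs, an idea of \citet{AK19}. Let $\nu$ be the denominator of $\beta$, and let $Y$ be the least multiple of $\nu$ with $g:=(1-\beta)Y-1>2S$. Put
\[
y=\beta Y+1=Y-g,\qquad D_i=kY+S-ig,\qquad z_i=D_i-y-iB .
\]
For $i\ge1$ we have $D_i-y=D_{i-1}-Y\ge S$, so $z_i\ge0$.

Add a path $s,v_k,\ldots,v_0,t$ and let $T$ be its arc set. Its first and last arcs cost $D_0$, and its other arcs cost $0$. For $1\le i\le k$, add an entry arc $(v_i,a_{0,i})$ of cost $y$ and an exit arc $(a_{q,i},t)$ of cost $z_i$. Let $r=D_0/\beta+D_k+1$.

To draw this graph in the plane, place $a_{j,i}$ at $(2j,i)$, $b_{j,i}$ at $(2j-1,i+\frac12)$, $v_i$ at $(-1,i)$, $s$ at $(-1,k+1)$ and $t$ at $(2q+1,0)$. The treewidth is $\Oh(k)$, and all numbers are polynomially bounded.

\head{A packing gives a positive margin.}
Keep $T$, the entry and exit arcs, and the $k$ disjoint paths. Then $d_H(a_{0,i})=D_i-y$ and $d_H(v_i)=D_i$. The choice slack at $v_i$ is $y+\beta(D_{i-1}-Y)-\beta D_{i-1}=1$. The reward slack at $s$ is $\beta$. The later arcs of $T$ have perceived cost at most $D_0<\beta r$.

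\head{A non-negative margin gives a packing.}
Let $(H,T)$ have non-negative margin, and put $\varepsilon_i=d_H(v_i)-D_i$. Then $\varepsilon_0=0$, and the reward constraint at $s$ gives $\varepsilon_k\le1$. If the entry arc at $v_i$ is in $H$, the choice constraint there gives
\[
y+d_H(a_{0,i})\ge d_H(v_{i-1})+y-y/\beta=d_H(v_{i-1})-g-1/\beta .
\]
So $\varepsilon_i\ge\varepsilon_{i-1}-1/\beta$, whether or not that arc is present. It follows that $|\varepsilon_i|\le k/\beta+1<Q\le S$ for all $i$.

Since $g>2S$, we get $d_H(v_i)<d_H(v_{i-1})$. A shortest path from $v_i$ thus uses the entry arc, and $d_H(a_{0,i})=z_i+iB+\varepsilon_i$. Let $P_i$ be a shortest path from $a_{0,i}$ to $t$ in $H$. Every path in the grid costs at most $S$, and distinct exit costs differ by more than $2S$. Hence $P_i$ uses the $i$-th exit arc.

If $P_i$ and $P_{i'}$ met in the grid for some $i<i'$, we would have $d_H(a_{0,i})\le S+z_{i'}<z_i$, which is impossible. So the grid parts of the paths are disjoint. The grid part of $P_i$ costs $iB+\varepsilon_i$, and this is a multiple of $Q$. Therefore $\varepsilon_i=0$, and a packing exists.

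\head{Adding noise.}
All finite slacks are multiples of $1/\nu$. So the best margin is at least $1/\nu$ if a packing exists, and at most $-1/\nu$ otherwise. Let $J$ be any power of two with polynomially many bits. Multiply the costs and the reward by $(m+1)\nu J$, and add to each cost an independent uniform number from $\{0,\ldots,J-1\}$. The noise changes margins by at most $mJ$. Thus, for every outcome, a solution exists if and only if a packing exists. The parameter $\phi=W/J$ is polynomially bounded.

A smoothed polynomial algorithm would put \textsc{Unary Bin Packing} in $\mathsf{ZPP}$. With $J=1$, an algorithm as in the second statement would contradict Proposition~\ref{prop:bins}.
\end{proof}

A minor-closed class of unbounded treewidth contains all planar graphs \citep{RS86}. Theorems~\ref{thm:tw} and~\ref{thm:hard} therefore give the following classification.

\begin{corollary}
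Assume $\mathsf{NP}\ne\mathsf{ZPP}$, and let $\mathcal{G}$ be a minor-closed class of graphs. On instances where the simple undirected graph underlying $G+A$ belongs to $\mathcal{G}$, \edit has smoothed polynomial complexity if and only if $\mathcal{G}$ has bounded treewidth.
\end{corollary}

\section{Conclusion}

For a fixed bias $\beta<1$ and slightly random costs, bounded treewidth is enough to compute an optimal intervention in polynomial time with high probability, however many distinct path costs there are. On any class closed under adding parallel arcs, the priced problem has smoothed polynomial complexity exactly when it has a zero-error pseudo-polynomial algorithm.

Three questions remain open. First, \citet{RT09} strengthened the results of Beier and V\"ocking to expected polynomial time, and we do not know whether this is possible here. Second, Corollary~\ref{cor:opt} takes a union bound over budgets, so it does not cover prices written in binary. Third, our proofs treat one agent, and it would be useful to extend them to one intervention that guides several agents with different biases.

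\begin{thebibliography}{99}

\bibitem[Albers and Kraft(2019)]{AK19}
S.~Albers and D.~Kraft. Motivating time-inconsistent agents: A computational approach. \emph{Theory of Computing Systems}, 63(3), 2019. arXiv:1601.00479.

\bibitem[Beier and V\"ocking(2006)]{BV06}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Belova et~al.(2024)]{BDFGI24}
T.~Belova, Y.~Dementiev, F.~V. Fomin, P.~A. Golovach, and A.~Ignatiev. How to guide a present-biased agent through prescribed tasks? In \emph{ECAI}, 2024. arXiv:2408.13675.

\bibitem[Belova et~al.(2026)]{BDIS26}
T.~Belova, Y.~Dementiev, A.~Ignatiev, and D.~Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

\bibitem[Bl\"aser and Manthey(2015)]{BM15}
M.~Bl\"aser and B.~Manthey. Smoothed complexity theory. \emph{ACM Transactions on Computation Theory}, 7(2), 2015. arXiv:1202.1936.

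\bibitem[Cygan et~al.(2015)]{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Fomin and Str{\o}mme(2020)]{FS20}
F.~V. Fomin and T.~J.~F. Str{\o}mme. Time-inconsistent planning: Simple motivation is hard to find. In \emph{AAAI}, 2020. arXiv:1911.07536.

\bibitem[Jansen et~al.(2013)]{JKMS13}
K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences}, 79(1), 2013.

\bibitem[Johnson(1977)]{J77}
D.~B. Johnson. Efficient algorithms for shortest paths in sparse networks. \emph{Journal of the ACM}, 24(1), 1977.

\bibitem[Kleinberg and Oren(2014)]{KO14}
J.~Kleinberg and S.~Oren. Time-inconsistent planning: A computational problem in behavioral economics. In \emph{EC}, 2014. arXiv:1405.1254.

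\bibitem[Mulmuley et~al.(1987)]{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem[Oren and Soker(2019)]{OS19}
S.~Oren and D.~Soker. Principal-agent problems with present-biased agents. In \emph{SAGT}, 2019.

\bibitem[Robertson and Seymour(1986)]{RS86}
N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41(1), 1986.

\bibitem[R\"oglin and Teng(2009)]{RT09}
H.~R\"oglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In \emph{FOCS}, 2009.

\bibitem[Spielman and Teng(2004)]{ST04}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem[Tang et~al.(2017)]{Tang17}
P.~Tang, Y.~Teng, Z.~Wang, S.~Xiao, and Y.~Xu. Computational issues in time-inconsistent planning. In \emph{AAAI}, 2017. arXiv:1411.7472.

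\end{thebibliography}

\appendix
\section{Appendix. The Dynamic Program}\label{app}

As in \citet{BDIS26}, we guess the distances to $t$ and forbid the agent to use arcs that bypass $T$. We say that an arc $f=(u,x)$ \emph{skips} an arc $e\in T$ with tail $v$ if $f\ne e$ and $u\le v<x$ in the topological order. Every $s$--$t$ path has exactly one arc $(u,x)$ with $u\le v<x$. So such a path contains $T$ if and only if none of its arcs skips an arc of $T$.

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We first treat designs of margin at least $\gamma$. Let $\Lambda$ be the set of multiples of $\eta$ in $[0,mW]$.

\head{Labels.}
A label of a vertex $u$ consists of:
\begin{itemize}
\item a value $D(u)\in\Lambda\cup\{\infty\}$, where $D(t)=0$;
\item an outgoing arc $\sigma(u)$, if $u\ne t$ and $D(u)<\infty$;
\item optionally, an outgoing arc $\pi(u)$ that skips no arc of $T$, together with a value $F(u)\in\Lambda$ such that $w(\pi(u))+\beta F(u)\le\beta r-\gamma$. This part is mandatory for $u=s$.
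\end{itemize}
Here $\sigma(u)$ stands for the first arc of a shortest path, $\pi(u)$ for the agent's arc, and $F(u)$ for the distance from the head of $\pi(u)$ to $t$.

An arc $f=(u,x)$ \emph{may be absent} if it is neither $\sigma(u)$ nor $\pi(u)$. It \emph{may be present} if the following conditions hold.
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item $D(u)\le w(f)+D(x)$, with equality if $f=\sigma(u)$.
\item If $f=\pi(u)$, then $D(x)=F(u)$, and either $x=t$ or $\pi(x)$ is defined.
\item If $\pi(u)$ is defined and differs from $f$, then $w(f)+\beta D(x)\ge w(\pi(u))+\beta F(u)+\gamma$.
\end{enumerate}
The \emph{charge} of $f$ is the least edit price of a permitted option, and it is $\infty$ if neither option is permitted. It depends only on the labels of $u$ and $x$.

\head{Correctness.}
A design $(H,P)$ of margin at least $\gamma$ gives a labelling as described above, with $D=d_H$ and with $\pi$ defined along $P$. Its total charge is at most the price of the design.

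Conversely, take a labelling of finite total charge, and form $H$ by choosing a cheapest permitted option for every arc. By (K1) and induction in reverse topological order, $D=d_H$. By (K2), following $\pi$ from $s$ gives an $s$--$t$ path $P$ in $H$, and $\zeta_H(\pi(u))=w(\pi(u))+\beta F(u)$ along it. No arc of $P$ skips an arc of $T$, so $T\subseteq P$. By the definition of labels and (K3), the margin of $(H,P)$ is at least $\gamma$. Its price equals the total charge.

For valid designs, take $\gamma=0$ and make (K3) strict whenever $f$ precedes $\pi(u)$ in the tie-breaking order. The same argument applies.

\head{Running time.}
Each vertex has $(mW/\eta)^{\Oh(1)}$ labels. A tree decomposition of width $\Oh(\tw)$ can be found in time $2^{\Oh(\tw)}m^{\Oh(1)}$ \citep{CFK15}. Root it, and assign each arc to one bag that contains both its ends. For every labelling of a bag, compute the least total charge of the arcs assigned to its subtree. This value is the charge of the bag's own arcs plus, for each child, the minimum over the child's labellings that agree on the common vertices. The total time is $(mW/\eta)^{\Oh(\tw)}N^{\Oh(1)}$.
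\end{proof}

\end{document}
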